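\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\title{Waiting times in inhomogeneous consensus processes with positive diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\n}{\underline n}
\newcommand{\R}{\mathbb R}
\newcommand{\Ci}{\mathcal{I}}
\newcommand{\Cj}{\mathcal{J}}
\newcommand{\Ck}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\minp}{\operatorname{min}^{+}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\maketitle

\begin{abstract}
Lorenz showed that an infinite product of row-stochastic $n\times n$
matrices with positive diagonals eventually splits into subproducts
with one transitive zero pattern. Under a further condition, its
essential blocks approach rank one and its inessential block
vanishes. We determine how long one may have to wait for either
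structure in a finite product when nothing is assumed about
connectivity.

For $k\geq2$, exactly $\frac1n\binom{2n-2}{n-1}k^{n(n+1)/2}$ factors
are needed to force $k$ consecutive subproducts with the same
transitive zero pattern.

If all positive entries are at least $\delta$, every long enough
product has a subproduct which has the limiting block form up to an
error $\eps$, with respect to its own classes. For fixed $n\geq4$ and
$\delta\leq\frac12$ and small $\eps$, the length required is a tower
of exactly $n-3$ exponentials with $\Theta(\log^2(1/\eps))$ on top.
For type-symmetric matrices and $\delta<\frac12$ it is
$\Theta(\log^{n-1}(1/\eps))$.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ agents holds a real opinion and replaces it
in every time step by a weighted mean of all opinions, as in the model
of DeGroot \cite{DeGroot}. The weights may change from step to step,
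but every agent always keeps some weight on its own opinion. The
effect of a stretch of time is then a product of row-stochastic
matrices with positive diagonals, which is called an accumulation.

Lorenz \cite{Lorenz2006} proved two results on such processes. First,
from some moment on, time can be cut into intervals whose
accumulations all have the same transitive zero pattern. Second, if
the smallest positive entries of these accumulations have a divergent
sum, then each essential class of the pattern reaches consensus and
the influence of the inessential agents dies out.

A uniform lower bound $\delta$ on the positive weights does not
suffice for the second result. This is shown by examples in which one
agent commutes between two others \cite{Moreau,Blondel}. One therefore
assumes in addition that the matrices are type-symmetric
\cite{Moreau,Lorenz2005,HendrickxTsitsiklis} or that the intervals are
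short. The $\log\log$ growth of the intervals admitted in
\cite{Lorenz2006} was later improved to logarithmic growth with a
small constant \cite{Lorenz2011,OPS}. The usual bounds on the time of
convergence also need a hypothesis of this kind, either on
connectivity \cite{OlshevskyTsitsiklis,CFN} or on the convergence of
all products from a set of matrices \cite{OfirMorse}.

We ask how far the two results can be strengthened to statements about
a bounded time, without any hypothesis on connectivity.

For the zero pattern we ask for $k$ consecutive intervals instead of
infinitely many. The number $R_n(k)$ of steps which forces them is the
Ramsey function of the monoid of reflexive relations. Such functions
were studied by Hall and Sapir \cite{HallSapir} for $k=1$ and by
Jecker \cite{Jecker} in general. Jecker computed them for groups and
for chains with the operation $\max$. For our monoid his general
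theorem places $R_n(k)$ between $k^{n(n+1)/2}$ and
$2^{O(n^4)}k^{n(n+1)/2}$. We prove that
\[
R_n(k)=\frac1n\binom{2n-2}{n-1}\,k^{n(n+1)/2}
\qquad\text{for all }n\geq1,\ k\geq2 .
\]

For convergence we assume only the bound $\delta\leq\frac12$. The
whole process may then fail to converge. But within a bounded time
some accumulation has the form of Lorenz's limit up to an error
$\eps$, the classes being those of that accumulation. We determine the
worst waiting time for fixed $n$ and $\delta$ as $\eps\to0$. With
$\ell=\log(1/\eps)$ it is
\[
\Theta(\ell),\qquad e^{\Theta(\ell)},\qquad e^{\Theta(\ell^2)},\qquad
e^{e^{\Theta(\ell^2)}},\qquad\dots
\]
for $n=2,3,4,5,\dots$, and each further agent adds exactly one
exponential. Under type-symmetry, with $\delta<\frac12$, the tower
collapses to $\Theta(\ell^{n-1})$. We know of no earlier bounds for
this waiting time. Towers do occur in Chazelle's analysis of bird
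flocking \cite{Chazelle}, where they measure a different quantity,
namely the time until a state-dependent network stops changing.

\section{Consensus processes and words}

Let $\n=\{1,\dots,n\}$. We consider nonnegative $n\times n$ matrices
$A(0),A(1),\dots$ with positive diagonals and use the terminology of
\cite{Lorenz2006}. For $s<t$ the product $A(t,s)=A(t-1)\cdots A(s)$ is
an \emph{accumulation}. If the matrices are row-stochastic, then
$x(t)=A(t,0)x(0)$ is a \emph{consensus process}.

It will help to distinguish a list of matrices from its product. A
\emph{word} $w=C_1\dots C_m$ is a finite list of such matrices, its
\emph{letters}. It has length $|w|=m$, and $[w]$ denotes the product
in the written order. The product of the empty word is the identity. A
\emph{factor} of $w$ is a nonempty list of consecutive letters. The
accumulations $A(t,s)$ with $0\leq s<t\leq N$ are the products of the
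factors of the word $A(N-1)\dots A(0)$.

The \emph{type} of a matrix $B$ is the reflexive relation
$\{(i,j):B_{ij}>0\}$, which we also view as a directed graph. The
matrix is \emph{type-symmetric} if this relation is symmetric. The
strongly connected components of the graph are the \emph{classes} of
$B$. A set $U\subseteq\n$ is \emph{closed} if $B_{ij}=0$ for all
$i\in U$, $j\notin U$. The closed classes are called \emph{essential},
and all other classes and their indices are \emph{inessential}. Every
nonempty closed set contains an essential class. We write $B_U$ for
the diagonal block of $B$ on $U$. By the type, the classes and the
closed sets of a word we mean those of its product.

The type of a word is the composition of the types of its letters.
Because the diagonals are positive, it contains the type of each of
its factors. In particular, a set is closed for a word if and only if
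it is closed for every letter.

We call a matrix or word \emph{saturated} if its type is transitive.
In terms of the Gantmacher form \cite{Gantmacher}, this says that
every block is positive or zero.

Let $\minp B$ be the smallest positive entry of $B$. It satisfies
$\minp(BC)\geq\minp B\cdot\minp C$. A \emph{$\delta$-matrix} is a
row-stochastic matrix with positive diagonal and $\minp B\geq\delta$.
We assume $0<\delta\leq\frac12$, since for larger $\delta$ only the
identity is left. Row $i$ of a row-stochastic matrix is
\emph{trivial} if $B_{ii}=1$.

Section \ref{sec:pattern} treats the zero pattern. Section
\ref{sec:spectral} constructs long words in which no factor has
converged, and section \ref{sec:conv} proves matching upper bounds.
Section \ref{sec:disc} answers both questions for type-symmetric
matrices.

\section{The zero pattern}\label{sec:pattern}

A \emph{$k$-repetition} in a word is a factor $u_1\dots u_k$ in which
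$u_1,\dots,u_k$ are nonempty, saturated and of the same type. Let
$R_n(k)$ be the least $N$ such that every word of length $N$ contains
a $k$-repetition. This is the time by which $k$ consecutive
accumulations with the properties of
\cite[Proposition 1]{Lorenz2006} must have appeared.

We write $c_m=\frac1m\binom{2m-2}{m-1}$ for the Catalan numbers, so
that $c_1=1$ and
\begin{equation}\label{eq:catalan}
c_m=\sum_{j=1}^{m-1}c_jc_{m-j}\qquad(m\geq2).
\end{equation}

The saturated types are the preorders on $\n$. For a preorder $H$ let
$p(H)$ be the number of unordered pairs of distinct comparable
indices, let $q(H)$ be the number of classes, and let $c(H)$ be the
product of $c_{|X|}$ over all classes $X$. Define
\[
\Phi(H)=c(H)\,k^{\,1+p(H)+n-q(H)} .
\]
The identity relation has the value $k$ and the full relation has the
value $c_nk^{n(n+1)/2}$.

Let $(x,y)\in H$ with $x\neq y$, and let
$M=\{z:(x,z)\in H,\ (z,y)\in H\}$. A \emph{cut} is a set
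$S\subseteq M$ with $x\in S$ and $y\notin S$. For a cut we put
\[
H_S=H\setminus\bigl(S\times(M\setminus S)\bigr).
\]
This is a strictly smaller preorder. Indeed, if $(i,z),(z,j)\in H$
with $i\in S$ and $j\in M\setminus S$, then $z\in M$, so one of these
two pairs has been removed. The classes of $H_S$ are the nonempty sets
$X\cap S$ and $X\setminus S$, where $X$ runs through the classes of
$H$.

\begin{proposition}\label{prop:cuts}
Let $k\geq2$ and let $S_1\subsetneq\dots\subsetneq S_r$ be cuts for a
pair $(x,y)\in H$. Then
\begin{equation}\label{eq:cuts}
k\sum_{j=1}^r\Phi(H_{S_j})\leq\Phi(H).
\end{equation}
Equality holds if $r=|M|-1$ and either $M$ is a class or $|M|=2$.
\end{proposition}

\begin{proof}
Suppose first that $x$ and $y$ lie in one class. Then $M$ is this
class. Passing to $H_S$ leaves $p$ unchanged and raises $q$ by one, so
\begin{equation}\label{eq:split}
\frac{k\,\Phi(H_S)}{\Phi(H)}=\frac{c_{|S|}\,c_{|M|-|S|}}{c_{|M|}} .
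\end{equation}
The sets $S_j$ have different sizes, and both claims follow from
(\ref{eq:catalan}).

Now let $x$ and $y$ lie in different classes $X$ and $Y$, and put
$u=|M|-|X|-|Y|$. For a cut $S$ let $a=|X\cap S|\geq1$ and
$b=|Y\setminus S|\geq1$. Put $a'=a+1$ if $a<|X|$ and $a'=a$ otherwise.
Define $b'$ from $b$ and $|Y|$ in the same way.

The $ab$ pairs in $(X\cap S)\times(Y\setminus S)$ become incomparable
in $H_S$. For each $z\in M\setminus(X\cup Y)$, so does one of
$\{x,z\}$ and $\{z,y\}$. The number of classes rises by at least
$(a'-a)+(b'-b)$. Since $ab\geq a+b-1$, the exponent of $k$ in $\Phi$
falls by at least $a'+b'+u-1$. Moreover $c(H_S)\leq c(H)$ by
(\ref{eq:catalan}). Hence
\[
\frac{k\,\Phi(H_S)}{\Phi(H)}\leq k^{-(a'+b'+u-2)}
\leq2^{-u}\,2^{1-a'}\,2^{1-b'} .
\]
We have
\[
\sum_{a=1}^{|X|}2^{1-a'}=\sum_{a=1}^{|X|-1}2^{-a}+2^{1-|X|}=1,
\]
and likewise for $b$. Nested cuts with the same $(a,b)$ agree on
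$X\cup Y$, so at most $u+1$ of the $S_j$ share a value of $(a,b)$. The
sum of all the quotients is therefore at most $(u+1)2^{-u}\leq1$. If
$|M|=2$, the only cut removes the single pair $(x,y)$ and the quotient
equals one.
\end{proof}

\begin{theorem}\label{thm:pattern}
For all $n\geq1$ and $k\geq2$,
\[
R_n(k)=c_n\,k^{n(n+1)/2}.
\]
The value is the same if only row-stochastic letters are allowed.
\end{theorem}

\begin{proof}
An \emph{$H$-word} is a word whose letters have types contained in the
preorder $H$. We show by induction on the number of pairs in $H$ that
every $H$-word of length $\Phi(H)$ contains a $k$-repetition, and that
some $H$-word $w(H)$ of length $\Phi(H)-1$ contains none. The theorem
is the case of the full relation. Both claims are clear for the
identity relation, so let $H$ be another preorder. The division into
$k$ parts in both halves of the proof follows Jecker's treatment of
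chains \cite[Proposition 5]{Jecker}.

\emph{Upper bound.} Divide an $H$-word of length $\Phi(H)$ into $k$
parts of equal length. If all of them have type $H$, we are done.
Otherwise the type of some part $v$ lacks a pair $(x,y)\in H$, and
$x\neq y$. For each prefix $v'$ of $v$, including the empty one, the
set $\{z\in M:[v']_{xz}>0\}$ is a cut. These cuts increase with the
prefix. Let $S_1\subsetneq\dots\subsetneq S_r$ be their values. Then
\[
v=v_1D_1v_2\dots D_{r-1}v_r,
\]
where the $D_j$ are the letters at which the cut grows. A letter of
$v_j$ has no positive entry in $S_j\times(M\setminus S_j)$, so $v_j$
is an $H_{S_j}$-word. By (\ref{eq:cuts}),
\[
\sum_{j=1}^r(|v_j|+1)=\frac{\Phi(H)}k+1>\sum_{j=1}^r\Phi(H_{S_j}).
\]
Thus $|v_j|\geq\Phi(H_{S_j})$ for some $j$, and $v_j$ contains a
$k$-repetition.

\emph{Lower bound.} If $H$ has a class with at least two elements,
choose distinct $x,y$ in it. Otherwise $H$ is a partial order, and we
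choose $(x,y)$ with $|M|=2$. Write $M=\{z_1,\dots,z_m\}$ with $z_1=x$
and $z_m=y$, and put $S_j=\{z_1,\dots,z_j\}$. For $1\leq j\leq m-2$
let $D_j$ be a letter whose positive entries off the diagonal are
$(x,z_{j+1})$, $(z_{j+1},y)$ and their reverses. Let $E$ be a letter
of type $H$. Define the $H$-words
\[
v=w(H_{S_1})\,D_1\,w(H_{S_2})\dots D_{m-2}\,w(H_{S_{m-1}}),
\qquad w(H)=(vE)^{k-1}v .
\]
Equality in (\ref{eq:cuts}) gives $|v|=\Phi(H)/k-1$, so
$|w(H)|=\Phi(H)-1$.

We have $[v]_{xy}=0$. Indeed, a walk from $x$ to $y$ which makes one
step in each letter of $v$ would stay in $M$. It cannot leave $S_j$
during $w(H_{S_j})$, and $D_j$ takes it from $S_j$ into $S_{j+1}$. So
it ends in $S_{m-1}$, which does not contain $y$. It follows that no
factor of $v$ which contains one of the displayed letters $D_j$ is
saturated: its type contains $(x,z_{j+1})$ and $(z_{j+1},y)$ but not
$(x,y)$.

A factor of $w(H)$ has type $H$ exactly if it contains one of the
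$k-1$ letters $E$. So there is no $k$-repetition of type $H$. A
$k$-repetition of another type would lie in one copy of $v$ and avoid
the displayed letters $D_j$. It would thus lie in one of the words
$w(H_{S_j})$, which is impossible.

Finally, dividing each row by its sum does not change any type.
\end{proof}

For example, four agents can avoid showing the same saturated
confidence structure twice in a row for $5119$ steps, but not for
$5120$.

\section{The spectral radius}\label{sec:spectral}

From now on all letters are $\delta$-matrices. We use the coefficient
of ergodicity
\[
\tau(B)=1-\min_{i,j}\sum_z\min\{B_{iz},B_{jz}\}
\]
and the maximum row sum norm $\|\cdot\|$. On row-stochastic matrices,
$\tau$ is submultiplicative and bounds the modulus of every eigenvalue
other than $1$ \cite{Seneta}.

Let $B$ be row-stochastic with positive diagonal. Let
$\Ci_1,\dots,\Ci_g$ be its essential classes and $\Cj$ its set of
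inessential indices. We define the \emph{defect}
\[
d(B)=\max\{\tau(B_{\Ci_1}),\dots,\tau(B_{\Ci_g}),\|B_{\Cj}\|\},
\]
where the last term is omitted if $\Cj$ is empty. These are the
quantities which tend to zero in \cite[Theorem 2]{Lorenz2006}. The
defect vanishes exactly if each essential block has rank one and the
inessential block is zero.

A second measure is the largest modulus $\lambda(B)$ of an eigenvalue
other than $1$, with $\lambda(B)=0$ if there is none. It is the
spectral radius of the reduced matrix of
\cite[Section 4]{Lorenz2006}, in which the eigenvalue $1$ has been
removed from each essential block. We have
\begin{equation}\label{eq:lambda}
\lambda(B)\leq d(B)\qquad\text{and}\qquad
\lambda(B)\geq B_{jj}\quad\text{for all }j\in\Cj .
\end{equation}
The first inequality follows from the block triangular form. For the
second, the spectral radius of the nonnegative block $B_{\Cj}$ is an
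eigenvalue of $B$ and is at least $B_{jj}$. It is less than one,
because from each index of $\Cj$ a path leads out of $\Cj$.

Let $T_n(\eps)$ be the least $N$ such that any $N$ $\delta$-matrices
$A(0),\dots,A(N-1)$ have an accumulation $A(t,s)$, $0\leq s<t\leq N$,
of defect at most $\eps$. We write $\exp_j$ for the $j$-fold iterate
of the exponential function.

The lower bound starts from the commuting agent of
\cite{Moreau,Blondel}. An agent is hardly moved by a messenger who has
first listened to it for a long time. But during this time the
messenger converges, so another part of the system has to remain
unconverged. We split the agents into two groups which do this job for
each other in turn.

\begin{proposition}\label{prop:lower}
Let $n\geq2$ and let $m\geq6$ be even. There is a word of
$\frac12$-matrices in which every factor $u$ satisfies
$\lambda([u])\geq2^{-m}$, and whose length is at least
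\[
m\ \text{ if }n=2,\qquad 2^m\ \text{ if }n=3,\qquad
\exp_{n-3}(m^2/6)\ \text{ if }n\geq4 .
\]
\end{proposition}

\begin{proof}
We say that $i$ \emph{listens to} $j$ in a letter if row $i$ has the
entry $\frac12$ in columns $i$ and $j$. All rows not mentioned are
trivial. We read $[u]_{ij}$ as a transition probability of the Markov
chain which uses the letters of $u$ from left to right.

Let $n\geq4$. For $1\leq j\leq n-1$ put $j^+=\min\{j+2,n\}$. Let
$h(j)=1$ if $j$ is odd and $h(j)=2$ if $j$ is even. In the letter
$B_j$, the index $h(j)$ listens to $j^+$. If $j\geq3$, then in
addition $j$ listens to $h(j)$.

Define even integers $s_3=m^2$ and $s_{j+1}=2^{s_j/2}$. Put
$m_1=m_2=m$ and $m_j=2^{s_j}=s_{j+1}^2$ for $j\geq3$. Starting with
the empty word $W_0$, let
\[
W_j=(W_{j-1}B_j)^{m_j}\,W_{j-1},\qquad
P_j=|W_j|+1=\prod_{i=1}^j(m_i+1).
\]
We will show that $W_{n-1}$ has the required properties. Note first
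that
\begin{equation}\label{eq:growth}
4P_{j-2}\leq s_j\qquad(j\geq3).
\end{equation}
For $j=3$ this reads $4(m+1)\leq m^2$. For $j\geq4$ we have
$m_{j-2}\leq s_{j-1}^2$ and $s_{j-1}\geq36$, so induction gives
$4P_{j-2}\leq s_{j-1}(s_{j-1}^2+1)\leq2^{s_{j-1}/2}=s_j$.

Let $3\leq j\leq n-1$ and let $\Ck_j$ be the set of indices $i\leq j$
with the parity of $j$. In each of $B_1,\dots,B_{j-1}$ the set $\Ck_j$
is closed and row $j$ is trivial. We claim that
\begin{equation}\label{eq:return}
[W_{j-1}]_{ij}\geq1-\frac1{m_j}\qquad\text{for all }i\in\Ck_j .
\end{equation}
For $j=3$ this holds because $\Ck_3=\{1,3\}$ and $W_2$ contains $B_1$
more than $m^2$ times. Let $j\geq4$. The word $W_{j-2}$ begins with
$W_{j-3}B_{j-2}W_{j-3}B_{j-2}$, and the first half of this prefix
contains all of $B_1,\dots,B_{j-2}$. From any index of
$\Ck_j\setminus\{j\}$ the chain can therefore reach $h(j)$ in the
first half, stay there, and move to $j$ with the last letter of the
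prefix. By (\ref{eq:growth}) this has probability at least
\[
2^{-2P_{j-3}}\geq2^{-s_{j-1}/2}=1/s_j .
\]
The word $W_{j-1}$ contains more than $m_{j-1}=s_j^2$ disjoint copies
of $W_{j-2}$. So the chain fails to reach $j$ with probability at most
$(1-1/s_j)^{s_j^2}\leq e^{-s_j}\leq1/m_j$. This proves
(\ref{eq:return}).

Let $u$ be a factor of $W_{n-1}$ and let $j$ be maximal such that
$B_j$ occurs in $u$. Then $u$ lies in one copy of $W_j$, so $B_j$
occurs $c\leq m_j$ times. In $[u]$ there is a path from $j$ to $j^+$,
and row $j^+$ is trivial. Hence $j$ is inessential, and by
(\ref{eq:lambda}) it suffices to bound $[u]_{jj}$ from below. If
$j\leq2$, then $[u]_{jj}=2^{-c}\geq2^{-m}$. If $j\geq3$, then
\[
u=u'\,(B_jW_{j-1})^{c-1}B_j\,u'',
\]
where row $j$ is trivial in $[u']$ and $[u'']$. The letter $B_j$ takes
the chain from $j$ into $\Ck_j$, so (\ref{eq:return}) gives
\begin{equation}\label{eq:stay}
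[u]_{jj}\geq\frac12\Bigl(1-\frac1{m_j}\Bigr)^{m_j-1}
\geq\frac1{2e}>2^{-m}.
\end{equation}

To estimate the length put $y_j=m_j^{1/4}$. Then
$y_3=2^{m^2/4}\geq e^{m^2/6}$ and $y_{j+1}=2^{y_j^2/4}\geq e^{y_j}$
for $j\geq3$, since $y_j\geq6$. Thus
$|W_{n-1}|\geq y_{n-1}\geq\exp_{n-3}(m^2/6)$.

For $n\leq3$ let $B$ be the letter in which $1$ listens to $2$. For
$n=2$ take the word $B^m$. For $n=3$ take $(B^mB')^{2^m}$, where in
$B'$ the index $2$ listens to $1$ and $1$ listens to $3$. In a factor
without $B'$, the index $1$ is inessential with diagonal entry at
least $2^{-m}$. In a factor with $B'$, the index $2$ is inessential.
Since $[B'B^m]_{22}\geq1-2^{-m}$, its diagonal entry is at least
$1/(2e)$, as in (\ref{eq:stay}).
\end{proof}

The numbers are large even for small groups. With $n=5$ and $m=6$ the
construction runs for more than $2^{262144}$ steps, and every
accumulation in this time has an eigenvalue in $[\frac1{64},1)$. Yet
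no agent ever does more than take the mean of its own opinion and one
other.

\section{Convergence}\label{sec:conv}

In this section $n$ and $\delta$ are fixed, and the constants in
$O(\cdot)$ depend only on them. Let $\ell=\log(1/\eps)\geq1$. A word
is \emph{slow} if the product of each of its factors has defect
greater than $\eps$. Factors of slow words are slow.

The \emph{level} of a word is $n$ minus its number of essential
classes. Let $u$ be a factor of $w$. Each essential class of $w$ is
closed for $u$ and so contains an essential class of $u$. Hence the
level of $u$ is at most that of $w$. If the levels are equal, then
\begin{equation}\label{eq:equal}
\begin{minipage}{0.8\textwidth}
each essential class of $w$ contains exactly one essential class of
$u$, and $u$ has no other essential classes.
\end{minipage}
\end{equation}

Let $w$ have level $r\geq1$. By repeatedly removing the shortest
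prefix of level $r$ we obtain
\begin{equation}\label{eq:blocks}
w=v_1\dots v_m\,v'.
\end{equation}
Here each $v_i$ has level $r$ and consists of a word of smaller level
followed by one letter, and $v'$ has smaller level. The words of
smaller level may be empty.

The next proposition uses the standard argument with growing sets of
neighbours, which appears in \cite{CFN} for one essential class.

\begin{proposition}\label{prop:contract}
If $\minp[v_i]\geq\mu$ for all $i$ in (\ref{eq:blocks}), then
$d([w])\leq(1-\mu^n)^{\lfloor m/n\rfloor}$.
\end{proposition}

\begin{proof}
Let $\Ci$ be an essential class of $w$ and let $\Cj$ be the set of
inessential indices of $w$. Take $n$ consecutive words among
$v_1,\dots,v_m$ and let $B$ be their product. Let $U_t(i)$ be the
support of row $i$ in the product of the first $t$ of them. Then
$U_t(i)\supseteq U_{t-1}(i)$, with equality only if $U_{t-1}(i)$ is
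closed for the $t$-th word.

By (\ref{eq:equal}), no nonempty subset of $\Cj$ is closed for one of
these words. So for $i\in\Cj$ the set $U_t(i)$ grows as long as it is
contained in $\Cj$, and $U_n(i)\not\subseteq\Cj$. Again by
(\ref{eq:equal}), two disjoint nonempty subsets of $\Ci$ cannot both
be closed. So for $i,i'\in\Ci$ one of $U_t(i)$ and $U_t(i')$ grows as
long as they are disjoint, and $U_n(i)\cap U_n(i')\neq\emptyset$.
Since $\minp B\geq\mu^n$, both $\|B_{\Cj}\|$ and $\tau(B_{\Ci})$ are
at most $1-\mu^n$.

The sets $\Ci$ and $\n\setminus\Cj$ are closed for all letters of $w$,
so the blocks on $\Ci$ and on $\Cj$ multiply separately. The claim
follows because $\tau$ and $\|\cdot\|$ are submultiplicative and at
most one on these blocks.
\end{proof}

Let $N_r$ be the supremum of $|w|+1$, and $\mu_r$ the infimum of
$\minp[w]$, over all slow words $w$ of level at most $r$. A word of
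level zero has the identity as its product, which has defect zero. So
only the empty word is slow of level zero, and $N_0=\mu_0=1$. At the
other end, $T_n(\eps)=N_{n-1}$.

For a slow word of level $r$, proposition \ref{prop:contract} applies
with $\mu=\delta\mu_{r-1}$. It gives
$\lfloor m/n\rfloor<\ell\mu^{-n}$ and hence $m+1\leq2n\ell\mu^{-n}$.
Since $|w|+1\leq(m+1)N_{r-1}$, we obtain
\begin{equation}\label{eq:rec}
N_r\leq2n\ell\,(\delta\mu_{r-1})^{-n}N_{r-1},
\qquad \mu_r\geq\delta^{N_r}.
\end{equation}
In particular all $N_r$ are finite, $N_1=O(\ell)$ and
$N_2\leq e^{O(\ell)}$.

For $n\geq4$, iterating (\ref{eq:rec}) gives one exponential more than
proposition \ref{prop:lower}. The loss occurs at level two. Slow words
of this level can be exponentially long in $\ell$, but their positive
entries are much larger than this length suggests.

\begin{proposition}\label{prop:two}
We have $\mu_2\geq e^{-O(\ell^2)}$.
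\end{proposition}

\begin{proof}
The level of a word equals $|\Cj|+\sum_a(|\Ci_a|-1)$. If a word of
level two has an essential class of size three or an inessential class
of size two, we call this class its \emph{core}. All rows outside a
core are trivial in every letter.

\emph{Long slow words have a core.} Let $w$ be slow of level two
without a core, and decompose it as in (\ref{eq:blocks}). Its
essential classes have size at most two, and $\Cj$ consists of at most
two classes of size one.

Let $\Ci$ be an essential class of size two. By (\ref{eq:equal}), each
$v_i$ has a letter whose block on $\Ci$ is not the identity. This
block has a positive column, so $\tau([w]_{\Ci})\leq(1-\delta)^m$.

Let $j\in\Cj$. By (\ref{eq:equal}), each $v_i$ has a letter whose
$(j,j)$ entry is at most $1-\delta$. The blocks of the letters on
$\Cj$ are simultaneously triangular. Split $w=w'w''$ so that both
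parts contain at least $\lfloor m/2\rfloor$ of the $v_i$. The diagonal
entries of $[w']_{\Cj}$ and $[w'']_{\Cj}$ are then at most
$\gamma=(1-\delta)^{\lfloor m/2\rfloor}$. These two triangular
matrices have size at most two and row sums at most one, so their
product has row sums at most $2\gamma$.

Thus $\eps<d([w])\leq2\gamma$. This gives $m=O(\ell)$ and
$|w|<(m+1)N_1=O(\ell^2)$. Hence there is an integer $L=O(\ell^2)$ with
$L\geq N_1$ such that every slow word of level at most two and length
at least $L$ has a core. We call words of length at least $L$
\emph{long}.

Now let $w$ be any slow word of level at most two. We show that
\begin{equation}\label{eq:mutwo}
\minp[w]\geq\eps\,\delta^{3L+1},
\end{equation}
which proves the proposition. We may assume that $w$ is long, with
core $\Ck$. Every long factor of $w$ has a core, and this core is
contained in $\Ck$. Only the rows in $\Ck$ need to be considered.

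\emph{A core of size two.} Every long factor $u$ has the inessential
core $\Ck$. So $[u]_{\Ck}$ is positive and
$\|[u]_{\Ck}\|=d([u])>\eps$. A factor of length at least $3L$ can be
written as $u_1vu_2$ with $|u_1|=|u_2|=L$ and $v$ long. All entries of
its block on $\Ck$ are therefore at least $\eps\delta^{2L}$. Including
the shorter factors, every positive entry of the block on $\Ck$ of any
factor is at least $\eps\delta^{3L}$. If $[w]_{ij}>0$ with $i\in\Ck$
and $j\notin\Ck$, then $w=uCu'$ with a letter $C$ and an index
$i'\in\Ck$ such that $[u]_{ii'}>0$ and $C_{i'j}>0$. As $[u']_{jj}=1$,
we get (\ref{eq:mutwo}).

\emph{A core of size three.} Here $\Ck$ is closed. For a long factor
$u$, either $\Ck$ is an essential class, or $\Ck$ consists of an
inessential class $\Ck'$ of size two and an index $z$ with a trivial
row. In both cases each $j\in\Ck$ has the following properties.
\begin{enumerate}
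\item[(i)] There is $j'\in\Ck\setminus\{j\}$ with $[u]_{j'j}>0$.
\item[(ii)] There is $i\in\Ck$ with $[u]_{ij}<1-\eps$.
\end{enumerate}
Property (i) holds because no subset of $\Ck$ of size two is closed.
Suppose that (ii) fails. In the first case
$\tau([u]_{\Ck})\leq\eps$. In the second case $j=z$, and so
$\|[u]_{\Ck'}\|\leq\eps$. Either way $d([u])\leq\eps$, a
contradiction.

Let $i,j\in\Ck$ and $[w]_{ij}>0$. Delete the longest prefix of $w$ in
whose letters row $i$ is trivial. This does not change row $i$ of the
product. If at most $3L+1$ letters remain, then
$[w]_{ij}\geq\delta^{3L+1}$. Otherwise the rest has the form
$Cu_1vu_2$, where row $i$ of the letter $C$ has at least two positive
entries, $|u_1|=|u_2|=L$, and $v$ is long. By (i), row $i$ of $C[u_1]$
is positive on all of $\Ck$, with entries at least $\delta^{L+1}$.
Also by (i), column $j$ of $[u_2]$ is at least $\delta^L$ in two rows
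$j,j'\in\Ck$. By (ii) for the third index of $\Ck$, some row of
$[v]_{\Ck}$ gives total weight more than $\eps$ to $j$ and $j'$. Hence
$[w]_{ij}\geq\eps\delta^{2L+1}$.
\end{proof}

\begin{theorem}\label{thm:tower}
Let $n\geq2$ and $0<\delta\leq\frac12$. There are constants $a,b>0$,
depending only on $n$ and $\delta$, such that for all
$0<\eps<\frac1{64}$ and $\ell=\log(1/\eps)$,
\[
\begin{array}{rcccll}
a\ell&\leq&T_n(\eps)&\leq&b\ell&\quad\text{if }n=2,\\[2pt]
\exp(a\ell)&\leq&T_n(\eps)&\leq&\exp(b\ell)&\quad\text{if }n=3,\\[2pt]
\exp_{n-3}(a\ell^2)&\leq&T_n(\eps)&\leq&\exp_{n-3}(b\ell^2)
&\quad\text{if }n\geq4.
\end{array}
\]
The same bounds hold if $d$ is replaced by $\lambda$ in the definition
of $T_n(\eps)$.
\end{theorem}

\begin{proof}
By (\ref{eq:lambda}) it suffices to prove the lower bounds for
$\lambda$ and the upper bounds for $d$. For the lower bounds apply
proposition \ref{prop:lower} with the largest even $m$ such that
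$2^{-m}>\eps$.

The upper bounds for $n=2$ and $n=3$ were noted after (\ref{eq:rec}).
Proposition \ref{prop:two} and (\ref{eq:rec}) give
$N_3\leq\exp(O(\ell^2))$. For $r\geq4$ the two inequalities in
(\ref{eq:rec}) give $N_r\leq\ell\exp(O(N_{r-1}))$. By induction
$N_r\leq\exp_{r-2}(O(\ell^2))$ for $3\leq r\leq n-1$, and
$T_n(\eps)=N_{n-1}$.
\end{proof}

So a uniform lower bound on the weights does force a local form of
convergence. Every interval of length $T_n(\eps)$ contains an episode
in which the groups that trust nobody outside almost reach internal
consensus, and all other agents lose almost all influence. These
groups belong to the episode. They may change from one episode to the
next, and this is how the whole process can avoid convergence.

\section{Discussion on type-symmetry}\label{sec:disc}

The bound $\delta$ cannot be dropped from theorem \ref{thm:tower}. If
one agent gives a constant weight $\eta$ to a second agent who never
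moves, the waiting time tends to infinity as $\eta\to0$.

On the other hand, type-symmetry shortens both waiting times greatly.
Define $R_n^{\sym}(k)$ and $T_n^{\sym}(\eps)$ like $R_n(k)$ and
$T_n(\eps)$, but with type-symmetric letters only. As in section
\ref{sec:pattern}, no lower bound on the entries is involved in
$R_n^{\sym}(k)$.

\subparagraph{The zero pattern} The Catalan factor remains and the
exponent becomes linear.

\begin{proposition}\label{prop:sympattern}
For all $n\geq1$ and $k\geq1$ we have $R_n^{\sym}(k)=c_nk^n$.
\end{proposition}

\begin{proof}
We repeat the induction of theorem \ref{thm:pattern} over equivalence
relations $H$, with $\Phi(H)=c(H)k^{1+n-q(H)}$. The set $M$ is now
always a class. We replace $H_S$ by the equivalence relation in which
$M$ is split into $S$ and $M\setminus S$. Then (\ref{eq:split}) holds
for every $k\geq1$. It implies (\ref{eq:cuts}), with equality for
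$r=|M|-1$.

In the upper bound, a type-symmetric letter which vanishes on
$S\times(M\setminus S)$ also vanishes on $(M\setminus S)\times S$. So
$v_j$ is again an $H_{S_j}$-word. In the lower bound, the letters
$D_j$ and $E$ are type-symmetric. The rest of the proof is unchanged.
\end{proof}

\subparagraph{Convergence} Here the positive entries of all
accumulations stay bounded from below, and this removes the tower.

\begin{proposition}\label{prop:symconv}
Let $n\geq2$ and $0<\delta<\frac12$ be fixed. Then
$T_n^{\sym}(\eps)=\Theta(\log^{n-1}(1/\eps))$ as $\eps\to0$.
\end{proposition}

\begin{proof}
Every product of type-symmetric $\delta$-matrices has positive entries
at least $\delta^{n-1}$. Bounds of this kind are known, see
\cite{Lorenz2005}, and we include the short argument. Follow one
column while letters are multiplied on from the left, and let $U$ be
its current support. If a letter does not enlarge $U$, then by
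type-symmetry $U$ is closed for it, and the smallest entry on $U$ does
not decrease. The support is enlarged at most $n-1$ times, and each
time the smallest positive entry loses at most a factor $\delta$.

The derivation of (\ref{eq:rec}) applies to words of type-symmetric
letters, and now $\mu_r\geq\delta^{n-1}$. This gives
$T_n^{\sym}(\eps)\leq(2n\ell\delta^{-n^2})^{n-1}$.

For the lower bound let $G_j$, $1\leq j\leq n-1$, be the letter in
which $j$ and $j+1$ give weight $\delta$ to each other and $1-\delta$
to themselves, all other rows being trivial. Let $m$ be the largest
integer with $(1-2\delta)^m>\eps$. Starting with the empty word $V_0$,
put $V_j=(V_{j-1}G_j)^mV_{j-1}$. Then $|V_{n-1}|+1=(m+1)^{n-1}$.

Let $u$ be a factor of $V_{n-1}$ and let $j$ be maximal such that
$G_j$ occurs in $u$. It occurs at most $m$ times. The class $\Ci$ of
$j$ in $[u]$ is essential and is an interval containing $j+1$. The
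eigenvalue $1$ of $[u]_{\Ci}$ is simple, so it is not an eigenvalue of
the map induced on $\R^{\Ci}$ modulo the constant vectors. Use the
coordinates $y_i=x_{i+1}-x_i$ on this quotient. A letter $G_i$ acting
inside $\Ci$ adds $\delta y_i$ to the neighbouring coordinates and
multiplies $y_i$ by $1-2\delta$. The other letters of $u$ act as the
identity. The induced matrix is therefore nonnegative, and its $(j,j)$
entry is at least $(1-2\delta)^m$. Hence
$d([u])\geq\lambda([u])>\eps$, and $T_n^{\sym}(\eps)\geq(m+1)^{n-1}$.
\end{proof}

\section{Conclusion}

Both results of \cite{Lorenz2006} have finite forms which need no
hypothesis on connectivity. For $k\geq2$, the waiting time for $k$
consecutive accumulations of one saturated type is exactly
$c_nk^{n(n+1)/2}$. With a uniform lower bound on the weights and
$n\geq4$, the waiting time for an accumulation of small defect is a
tower of height exactly $n-3$. With type-symmetry the two waiting
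times are polynomial of degree $n$ in $k$ and, for $\delta<\frac12$,
of degree $n-1$ in $\log(1/\eps)$.

We have not determined $R_n(1)$ without type-symmetry, since the proof
of proposition \ref{prop:cuts} uses $k\geq2$. The best constants at
the top of the tower also remain open.

\end{document}
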